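\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\define}{\coloneqq}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\quad}

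\title{On the Depth Needed to Replace Max-Pooling in ReLU Networks:\\ Two Layers per Layer, and One Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU networks with integer or decimal weights need logarithmic depth to represent the maximum of $n$ numbers, by results of Haase, Hertrich, and Loho [ICLR 2023] and of Averkov, Hojny, and Merkert [ICLR 2025]. One aim of that work was to explain what max-pooling adds to a network. Replacing each of $L$ pooling layers by binary trees multiplies the depth by a logarithm, and the lower bounds suggest that this is unavoidable.

We show that the logarithm has to be paid only once. Every network with $n$ inputs and $L$ layers of max-pooling, or of any explicitly given piecewise linear gates, equals a ReLU network of polynomial size with $2L+\ceil{\log_2(n+1)}$ hidden layers and weights in the same ring. For integer weights this is optimal up to three layers: some pooling networks need $2^{\Omega(n/L)}$ neurons at any depth below $2L+\ceil{\log_2(n+1)}-3$. The term $2L$ is necessary even with real weights. As consequences, shortest paths and all tropical circuits of polynomial size and degree have integer networks of polynomial size and logarithmic depth. The same method shows that passing from a function on the Boolean cube to its Lov\'asz extension costs at most $\ceil{\log_2(n+1)}+2$ layers.
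\end{abstract}

\section{Introduction}

Which functions a neural network can represent exactly depends on its depth, on its gates, and on the numbers that are allowed as weights. For ReLU networks, the standard test case is
\[
F_n \define \max\{0,x_1,\dots,x_n\}.
\]
A binary tree computes $F_n$ with $\ceil{\log_2(n+1)}$ hidden layers, and \citet{abmm} deduced that this many layers suffice for every continuous piecewise linear (CPWL) function on $\R^n$. \citet{hbds} conjectured that the tree has optimal depth, and \citet{hhl} proved this for integer weights. \citet{ahm} treated weights that are \emph{$N$-ary fractions}, that is, elements of $\Z[1/N]$. They obtained the lower bound $\ceil{\log_p(n+1)}$ for every prime $p$ that does not divide $N$. For unrestricted weights the conjecture is false \citep{bbhsy}, and two very wide hidden layers represent every CPWL function \citep{bhrsy,zimmermann}.

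Both \citet{hhl} and \citet{ahm} point to max-pooling as a reason to study $F_n$: pooling layers should let a shallow network do the work of a much deeper ReLU network. A bound for a single maximum does not say how much deeper, however, because pooling layers are used repeatedly. At unlimited width, the results above already bound the depth independently of the number $L$ of pooling layers. At polynomial size, the evident simulation has depth of order $L\log w$ when the pooling windows have $w$ entries. We therefore ask:
\begin{quote}
\emph{How many ReLU layers are needed to replace $L$ pooling layers exactly, if the size has to remain polynomial?}
\end{quote}

For integer weights, we answer this question up to three layers. The upper bound holds for \emph{polyhedral networks}, whose gates are arbitrary CPWL functions given by a list of their convex pieces. Max-pooling and maxout gates of any fan-in are examples. Precise definitions follow below.

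\begin{thm}\label{thm:main1}
Let $R\subseteq\R$ be a ring containing $\Z$. Let $f\colon\R^n\to\R$ be represented by a polyhedral network over $R$ with $L$ layers and size $s$. Then
\[
f=\max\{f_0,f_1,\dots,f_n\},
\]
where each $f_i$ is represented by a ReLU network with weights in $R$, $2L$ hidden layers, and $\bigO(s^2)$ neurons. In particular, $f$ is represented by a ReLU network with weights in $R$, $\bigO(ns^2)$ neurons, and
\[
2L+\ceil{\log_2(n+1)}
\]
hidden layers.
\end{thm}

Thus all the pooling in a network can be moved into one gate at the output, whose window depends only on the input dimension. Our second theorem shows that both terms of the depth bound are needed for one and the same function.

\begin{thm}\label{thm:main2}
Let $n,L\in\N$ with $n\ge 8L$. There is a function $f\colon\R^n\to\R$, represented by a max-pooling network with integer weights, $L$ layers, and size $\bigO(n^2)$, with the following property. Suppose that a ReLU network with $k$ hidden layers and fewer than $(4/3)^{\floor{n/(8L)}}$ neurons represents $f$. Then:
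\begin{enumerate}[(a)]
\item $k\ge 2L$, for arbitrary real weights;
\item $k\ge 2L+\ceil{\log_p(n+1)}-3$, if the weights are $N$-ary fractions and $p$ is a prime not dividing $N$.
\end{enumerate}
\end{thm}

The size bound is superpolynomial whenever $L=o(n/\log n)$. For integer weights ($N=1$, $p=2$), Theorems~\ref{thm:main1} and~\ref{thm:main2} differ by three layers. For binary and decimal fractions ($p=3$), part~(b) of the next corollary matches the leading constants of both terms.

\begin{cor}\label{cor:consequences}
\leavevmode
\begin{enumerate}[(a)]
\item Every CPWL function on $\R^n$ that has a description of size $s$ by convex pieces over $R$ is represented with weights in $R$, $\bigO(ns^2)$ neurons, and $\ceil{\log_2(n+1)}+2$ hidden layers.
\item At polynomial size, the depth in Theorem~\ref{thm:main1} can be lowered to $2L+(1+\varepsilon)\log_3(n+1)+\bigO_\varepsilon(1)$ for every fixed $\varepsilon>0$ if $\frac12\in R$. It can be lowered to $2L+\bigO(\log n/\log\log n)$ if $R=\R$.
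\item Functions computed by $(\max,+)$- or $(\min,+)$-circuits of size and formal degree $n^{\bigO(1)}$ have ReLU networks with integer weights, size $n^{\bigO(1)}$, and depth $\bigO(\log n)$.
\item For fixed $N$, the least depth of polynomial-size ReLU networks with $N$-ary weights that compute shortest path distances from non-negative arc lengths in the complete digraph on $v$ vertices is $\Theta(\log v)$.
\end{enumerate}
\end{cor}

In (c) and (d), translating the gates one by one gives a squared logarithm.

The method also compares real inputs with Boolean ones. The \emph{Lov\'asz extension} $\widehat F$ of a function $F\colon\{0,1\}^n\to\R$ with $F(0)=0$ is the function on $\R^n$ that agrees with $F$ on $\{0,1\}^n$ and is linear on each cone $\{x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$ \citep{lovasz}. The maximum, all order statistics, and the maximum weight of a basis of a matroid are of this form.

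\begin{thm}\label{thm:main3}
Suppose that a ReLU network with $k$ hidden layers, $s$ neurons, and weights and biases in $R$ agrees with $F$ on $\{0,1\}^n$. Then $\widehat F$ is represented on $\R^n$ with weights in $R$, $\bigO(n^3(s+n))$ neurons, and $k+2+\ceil{\log_2(n+1)}$ hidden layers.
\end{thm}

For example, an integer network of polynomial size sorts $n$ real numbers with $\ceil{\log_2(n+1)}+3$ hidden layers, whereas $\ceil{\log_2 n}$ are needed to find the largest one. Theorem~\ref{thm:main3} also marks a limit for lower bounds. A threshold gate with integer weights is a difference of two ReLU neurons on Boolean inputs. Hence, for Lov\'asz extensions of Boolean functions, a superlogarithmic depth bound at polynomial size would give such a bound for threshold circuits.

\myparagraph{Outline}
After fixing notation and reviewing earlier work, we explain the strategy in Section~\ref{sec:strategy} and collect the tools in Sections~\ref{sec:ray} and~\ref{sec:known}. Sections~\ref{sec:enclosures} and~\ref{sec:derandom} contain the construction, and Section~\ref{sec:lifting} contains the argument for the lower bound. The main results are assembled in Section~\ref{sec:mainproofs}. Section~\ref{sec:conclusions} states what remains open.

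\myparagraph{Basic Notation for ReLU Networks}
We write $\N$ for the positive integers and put $[m]\define\{1,\dots,m\}$. Throughout, $R$ is a ring with $\Z\subseteq R\subseteq\R$. An affine map is \emph{$R$-affine} if its linear coefficients, the \emph{weights}, lie in $R$. Its constant terms, the \emph{biases}, may be any real numbers.

Let $\sigma(t)\define\max\{0,t\}$, applied to vectors entry by entry. A \emph{ReLU network} with $k$ \emph{hidden layers} and weights in $R$ is a composition
\[
A_{k+1}\circ\sigma\circ A_k\circ\dots\circ\sigma\circ A_1
\]
of $R$-affine maps $A_j$. Each entry to which $\sigma$ is applied is a \emph{neuron}. Its argument, viewed as a function of the network's input, is its \emph{pre-activation}. We use \emph{depth} for the number of hidden layers and \emph{size} for the number of neurons. A network \emph{represents} $f$ if it equals $f$ at every input. Since $t=\sigma(t)-\sigma(-t)$, a value can be carried through a layer by two neurons, and we do so without comment.

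A \emph{polyhedral gate} over $R$ is a continuous function $G\colon\R^d\to\R$ together with a finite list of full-dimensional polyhedra, its \emph{pieces}, that cover $\R^d$ and have disjoint interiors. Each piece is given as
\[
P=\{u\in\R^d\colon \ell(u)\le0\text{ for all }\ell\in\cL_P\},
\]
where $\cL_P$ is a finite set of non-constant $R$-affine functions, and $G$ agrees on $P$ with an $R$-affine function $g_P$. The \emph{size} of the gate is $d+\sum_P(1+|\cL_P|)$. For instance, $\max\{u_1,\dots,u_d\}$ is a polyhedral gate over $\Z$ of size $\bigO(d^2)$.

A \emph{polyhedral network} over $R$ with $L$ layers is a composition
\begin{equation}\label{eq:network}
A_{L+1}\circ \mathbf G_L\circ A_L\circ\dots\circ \mathbf G_1\circ A_1,
\end{equation}
where the $A_j$ are $R$-affine and each $\mathbf G_j$ splits its argument into blocks and applies a polyhedral gate to each block. Its size is the sum of the sizes of its gates. It is a \emph{max-pooling network} if every gate is the maximum of its inputs. Gates with one input are allowed, so ReLU neurons and skip connections are special cases.

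\myparagraph{Related Literature}
\citet{wangsun} write every CPWL function on $\R^n$ as a signed sum of maxima of $n+1$ affine functions. For a function with $q$ affine pieces, the known bound on the number of summands is $\bigO(q^{n+1})$; see \citet{hbds} and \citet{bgh}. \citet{chen} obtain size polynomial in the number of convex pieces, at a depth that grows logarithmically with that number. Corollary~\ref{cor:consequences}(a) combines polynomial size with a depth that depends on $n$ alone. The two-layer networks for $F_n$ of \citet{zimmermann} have $2^{\bigO(n\log n)}$ neurons, and \citet{cheng} studies the denominators that two-layer networks need. If the maximum or the median only has to be approximated, constant depth and polynomial size suffice \citep{srv,dsv}.

Separations between depths under a bound on the size go back to \citet{telgarsky} and \citet{eldan}. \citet{safranL2} recently separated all pairs of adjacent ReLU depths, even for approximation. Theorem~\ref{thm:main2} concerns exact representation only. It gains two layers for each pooling layer, and this gain adds to the arithmetic bound of \citet{ahm}.

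Several ideas in our proofs have precedents. Describing a CPWL function by its jumps across walls is standard in tropical geometry and is used for networks by \citet{bgh}. Replacing random choices by a few fixed ones goes back to \citet{adleman}, and bounding their number by a dimension goes back to \citet{heintz}. Removing a layer by passing to a region on which it is affine is a familiar step, used for the maximum by \citet{safranMax}. The obstruction we amplify is the one behind the theorem of \citet{mukherjee} that $F_2$ needs two hidden layers.

\section{Proof Strategy and Theoretical Concepts}\label{sec:strategy}

The bounds of \citet{hhl} and \citet{ahm} concern one network that is correct at all inputs. Our starting point is that they fail for a random network that only has to be correct at each input with high probability. We evaluate a gate by following a ray from the input in a direction $\xi$ and adding up the jumps at the walls that the ray meets. Two hidden layers give a lower and an upper bound for this sum. The two bounds coincide unless a ratio of two affine functions of the input is close to a number determined by $\xi$.

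Because these bounds are usually exact, they can be composed through all $L$ layers without repairing errors on the way. The result is a function $f_t\le f$ that depends on a parameter $t$ and equals $f$ outside a thin set. A count shows that, in dimension $n$, some $n+1$ of these thin sets have no common point. One maximum at the output then removes all errors.

For the lower bound, we use that a network with one hidden layer is, near any point, the sum of an affine function and an even function. We place one pooling layer in front of a given function. Its odd part forms an error-correcting code, and this lets us find a point at which the first two layers of any small ReLU network are affine in the variables that matter. Repeating the step removes $2(L-1)$ layers and leaves a network for a large maximum.

\myparagraph{Some Basic Notation}
For an affine function $\ell$ on $\R^d$, we write $\ell'$ for its linear part. For affine functions $\delta,\ell$ and a vector $\xi\in\R^d$, put
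\begin{equation}\label{eq:lambda}
\lambda^\xi_{\delta,\ell}(u)\define \ell'(\xi)\,\delta(u)-\delta'(\xi)\,\ell(u).
\end{equation}
This function is $R$-affine if $\delta,\ell$ are $R$-affine and $\xi\in\Z^d$. If $\delta'(\xi)<0$, then the line $u+\R\xi$ meets $\{\delta=0\}$ in the point $u-\frac{\delta(u)}{\delta'(\xi)}\xi$, and $\lambda^\xi_{\delta,\ell}(u)$ has the same sign as the value of $\ell$ at that point. We write $\ind[\cdot]$ for the indicator of a condition.

\subsection{Evaluating a Gate Along a Ray}\label{sec:ray}

Let $G$ be a polyhedral gate on $\R^d$. A \emph{wall} is a $(d-1)$-dimensional intersection $W=P\cap Q$ of two pieces with $g_P\ne g_Q$. By continuity, the affine hull of $W$ is the zero set of $g_P-g_Q$. Let $\cL_W$ consist of those $\ell\in\cL_P\cup\cL_Q$ that are not constant on this hyperplane. These functions cut $W$ out of the hyperplane.

Fix $\xi\in\Z^d$ with $\ell'(\xi)\ne0$ for all pieces $P$ and all $\ell\in\cL_P$. Name the two pieces at each wall $W$ so that $\xi$ points from $P$ into $Q$, and write
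\[
g_P-g_Q=e_W\delta_W\qquad\text{with } e_W\in\{-1,1\}\text{ and }\delta_W'(\xi)<0 .
\]

\begin{lem}\label{lem:ray}
There is an $R$-affine function $g_\infty$ such that, for all $u$ in a dense subset of $\R^d$,
\begin{equation}\label{eq:ray}
G(u)=g_\infty(u)+\sum_W e_W\,\sigma(\delta_W(u))\cdot\ind\bigl[\lambda^\xi_{\delta_W,\ell}(u)\le0\text{ for all }\ell\in\cL_W\bigr].
\end{equation}
\end{lem}

The proof is a telescoping sum and is given in Appendix~\ref{app:ray}.

\begin{example}
Let $G=\max\{u_1,\dots,u_d\}$ and $\xi_1<\dots<\xi_d$. Then $g_\infty=u_d$, and the walls have $\delta_W=u_a-u_b$ with $a<b$. The indicator in \eqref{eq:ray} says that no point $(\xi_i,u_i)$ lies above the line through $(\xi_a,u_a)$ and $(\xi_b,u_b)$. So the formula starts at the rightmost point and climbs the upper convex hull to its top.
\end{example}

\subsection{Known Bounds for a Single Maximum}\label{sec:known}

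We use the following results. Parts (c) and (d) are needed only for Corollary~\ref{cor:consequences}(b).

\begin{thm}\label{thm:known}
\leavevmode
\begin{enumerate}[(a)]
\item \citep{mukherjee} For $m\ge2$, every ReLU network representing $F_m$ has at least two hidden layers.
\item \citep[Thm.~2]{ahm} If the prime $p$ does not divide $N\in\N$, then every ReLU network with weights in $\Z[1/N]$ representing $F_m$ has at least $\ceil{\log_p(m+1)}$ hidden layers.
\item \citep{bbhsy} For $j\in\N$, the maximum of $3^j+2$ numbers is represented with $j+1$ hidden layers and weights in $\Z[1/2]$.
\item \citep{zimmermann} The maximum of $w$ numbers is represented with two hidden layers, real weights, and $2^{\bigO(w\log w)}$ neurons.
\end{enumerate}
\end{thm}

We also need two standard facts, which are proved in Appendix~\ref{app:standard}.

\begin{lem}\label{lem:local}
Let $f$ be positively homogeneous. If a ReLU network with $k$ hidden layers and weights in $R$ agrees with $f$ near $0$, then some network with $k$ hidden layers and weights in $R$ represents $f$.
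\end{lem}

\begin{lem}\label{lem:signs}
Any $H$ affine functions on $\R^n$ take at most $(2H+1)^n$ sign vectors in $\{-,0,+\}^H$.
\end{lem}

\section{Results and Proofs}\label{sec:results}

\subsection{Enclosing a Gate Between Two Shallow Networks}\label{sec:enclosures}

The indicators in \eqref{eq:ray} are discontinuous, so a network cannot compute them. The next definition describes what a network can do instead.

\begin{defn}\label{def:enclosure}
A CPWL function $G\colon\R^d\to\R$ has \emph{enclosures of depth $k$ and size $S$} over $R$ if there is a finite set of \emph{test pairs} $(\delta,\ell)$ of affine functions, with $\delta'$ and $\ell'$ linearly independent, such that the following holds. For every $\xi\in\Z^d$ outside a fixed finite union of linear hyperplanes, and for every $K\in\N$, there are ReLU networks $G^-$ and $G^+$ with $k$ hidden layers, at most $S$ neurons, and weights in $R$ that satisfy:
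\begin{enumerate}[(i)]
\item $G^-\le G\le G^+$ on $\R^d$;
\item $G^-(u)=G^+(u)$ whenever $K|\lambda^\xi_{\delta,\ell}(u)|\ge|\delta(u)|$ for all test pairs $(\delta,\ell)$.
\end{enumerate}
\end{defn}

The condition in (ii) compares $\lambda^\xi_{\delta,\ell}(u)$ with $\delta(u)$ and involves no fixed margin. This is why the construction also works for inputs on a wall or arbitrarily close to one. The condition does not change when $\delta$ is replaced by $-\delta$.

\begin{prop}\label{prop:polyhedral}
A polyhedral gate of size $s$ over $R$ has enclosures of depth $2$ and size $\bigO(s^2)$ over $R$.
\end{prop}

\begin{proof}
The test pairs are the pairs $(g_P-g_Q,\ell)$, where $W=P\cap Q$ is a wall and $\ell\in\cL_W$. Take $\xi$ as in Section~\ref{sec:ray}. For a wall $W$, abbreviate $\delta=\delta_W$ and $\lambda_\ell=\lambda^\xi_{\delta,\ell}$, and define
\begin{align*}
\theta_W^-&\define\sigma\Bigl(\delta-\sum_{\ell\in\cL_W}\sigma(K\lambda_\ell+\delta)\Bigr),\\
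\theta_W&\define\sigma(\delta)\cdot\ind[\lambda_\ell\le0\text{ for all }\ell\in\cL_W],\\
\theta_W^+&\define\sigma\Bigl(\delta-\sum_{\ell\in\cL_W}\sigma(K\lambda_\ell)\Bigr).
\end{align*}
We claim that $\theta_W^-\le\theta_W\le\theta_W^+$, and that $\theta_W^-=\theta_W^+$ wherever $K|\lambda_\ell|\ge|\delta|$ for all $\ell\in\cL_W$. There are three cases.
\begin{itemize}
\item If $\delta\le0$, all three functions vanish.
\item If $\delta>0$ and all $\lambda_\ell\le0$, then $\theta_W^-\le\delta=\theta_W=\theta_W^+$. If in addition $K\lambda_\ell\le-\delta$ for all $\ell$, then $\theta_W^-=\delta$.
\item If $\delta>0$ and some $\lambda_\ell>0$, then $\theta_W^-=0=\theta_W\le\theta_W^+$. If in addition $K\lambda_\ell\ge\delta$ for this $\ell$, then $\theta_W^+=0$.
\end{itemize}
Now put
\[
G^{\pm}\define g_\infty+\sum_{W\colon e_W=1}\theta_W^{\pm}-\sum_{W\colon e_W=-1}\theta_W^{\mp}.
\]
By Lemma~\ref{lem:ray}, property (i) holds on a dense set, and hence everywhere by continuity. Property (ii) follows from the claim. Both networks have two hidden layers and weights in $R$. The wall $P\cap Q$ uses $\bigO(1+|\cL_P|+|\cL_Q|)$ neurons, and the sum over all pairs of pieces is $\bigO(s^2)$.
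\end{proof}

A Lov\'asz extension can have $n!$ pieces. Its walls lie in only $\binom n2$ hyperplanes, however, and the jump across each wall can be computed from $F$.

\begin{prop}\label{prop:lovasz}
Under the assumptions of Theorem~\ref{thm:main3}, $\widehat F$ has enclosures of depth $k+2$ and size $\bigO(n^2(s+n))$ over $R$.
\end{prop}

\begin{proof}
We identify subsets of $[n]$ with their indicator vectors. The test pairs are $(u_a-u_b,\,u_i-u_a)$ for distinct $a,b,i\in[n]$. Let $\xi\in\Z^n$ have distinct entries. For $\xi_a<\xi_b$ and $i\notin\{a,b\}$, put
\[
w_{ab}\define\sigma(u_a-u_b),\qquad
\lambda_{abi}\define\lambda^\xi_{u_a-u_b,\,u_i-u_a},\qquad
I_{ab}(u)\define\{i\colon\lambda_{abi}(u)>0\}.
\]
On a cone where $I$ is the set of coordinates ranked above $a$, the coefficient of $u_a$ in $\widehat F$ is $F(I\cup\{a\})-F(I)$. Consider two adjacent cones in which $a$ and $b$ directly follow the set $I$. The linear function on the cone with $a$ first, minus the one on the cone with $b$ first, is therefore $c_{ab}(I)\,(u_a-u_b)$, where
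\[
c_{ab}(I)\define F(I\cup\{a\})+F(I\cup\{b\})-F(I\cup\{a,b\})-F(I).
\]
At the point where the line $u+\R\xi$ meets $\{u_a=u_b\}$, the coordinates above $a$ and $b$ are those in $I_{ab}(u)$. Grouping the terms of \eqref{eq:ray} by hyperplanes gives, on a dense set,
\begin{equation}\label{eq:lovasz}
\widehat F=g_\infty+\sum_{\xi_a<\xi_b}w_{ab}\,c_{ab}(I_{ab}).
\end{equation}

Four copies of the given network compute $c_{ab}$ on the Boolean cube. Replace each bias $\beta\in R$ of the resulting network by $\beta w$, where $w$ is a new input. We obtain a positively homogeneous network $H_{ab}(z,w)$ with $k$ hidden layers and weights in $R$. It satisfies $H_{ab}(w\cdot I,w)=w\,c_{ab}(I)$ for all $w\ge0$ and all indicator vectors $I$.

Two hidden layers compute
\[
z^-_{abi}\define\sigma(K\lambda_{abi})-\sigma(K\lambda_{abi}-w_{ab}),\qquad
z^+_{abi}\define\sigma(K\lambda_{abi}+w_{ab})-\sigma(K\lambda_{abi}).
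\]
Distinguishing $\lambda_{abi}>0$ from $\lambda_{abi}\le0$ shows that
\[
z^-_{abi}\le w_{ab}\,\ind[\lambda_{abi}>0]\le z^+_{abi},
\]
with equality throughout if $K|\lambda_{abi}|\ge w_{ab}$. Let $\Lambda\in\N$ be a Lipschitz constant of all $H_{ab}$ for the $1$-norm, and set
\[
G^\pm\define g_\infty+\sum_{\xi_a<\xi_b}\Bigl(H_{ab}(z^-_{ab},w_{ab})\pm\Lambda\sum_i(z^+_{abi}-z^-_{abi})\Bigr).
\]
Property (i) follows from \eqref{eq:lovasz} and continuity. Under the condition in (ii), the inner sums vanish, so $G^-=G^+$. There are $k+2$ hidden layers, and each pair $(a,b)$ uses $\bigO(s+n)$ neurons.
\end{proof}

\subsection{One Maximum Corrects All Layers}\label{sec:derandom}

\begin{prop}\label{prop:compose}
Let $f\colon\R^n\to\R$ be a composition of the form \eqref{eq:network}. Suppose that each gate $G$ is a CPWL function with enclosures of depth $k$ and size $S_G\ge k$ over $R$. Then $f=\max\{f_0,\dots,f_n\}$, where each $f_i$ is represented by a ReLU network with weights in $R$, $kL$ hidden layers, and $\bigO(\sum_G S_G)$ neurons.
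\end{prop}

\begin{proof}
Let $u_G(x)\in\R^{d_G}$ be the input of the gate $G$ when the given network is evaluated at $x$. Cover $\R^n$ by finitely many polyhedra, say $C$ of them, on each of which all the maps $u_G$ are affine. We call these polyhedra \emph{cells}. A \emph{test} is a triple $\tau=(G,\delta,\ell)$ in which $(\delta,\ell)$ is a test pair of $G$. Let $q$ be the number of tests, and let $d\define\max_G d_G$. Choose $T\in\N$ so large that
\begin{equation}\label{eq:T}
C\,(qd)^{n+1}\bigl(4(n+1)T+1\bigr)^n<T^{n+1}.
\end{equation}
This is possible because the left-hand side has degree at most $n$ in $T$.

\emph{Step 1: Parameters.}
For $t\in\N$, put $\xi_G(t)\define(1,t,\dots,t^{d_G-1})$. A non-zero linear form vanishes at $\xi_G(t)$ for fewer than $d$ values of $t$. We can therefore choose a set $\cT\subseteq\N$ of $T$ parameters $t$ for which every $\xi_G(t)$ is allowed in Definition~\ref{def:enclosure} and $\delta'(\xi_G(t))\ne0$ for every test. For a test $\tau=(G,\delta,\ell)$, define
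\[
v_\tau(t)\define\frac{\ell'(\xi_G(t))}{\delta'(\xi_G(t))}\qquad(t\in\cT).
\]
Since $\ell'-v\delta'\ne0$ for all $v\in\R$, the function $v_\tau$ takes each value at most $d$ times. Choose $\eta>0$ such that distinct values of the same function $v_\tau$ differ by at least $2\eta$. Then choose $K\in\N$ with $K\eta\,|\delta'(\xi_G(t))|\ge1$ for all tests and all $t\in\cT$.

We say that $t$ \emph{fails the test $\tau$ at $x$} if
\begin{equation}\label{eq:fail}
|\ell(u)-v_\tau(t)\,\delta(u)|<\eta\,|\delta(u)|\qquad\text{for }u=u_G(x).
\end{equation}
In this case $\delta(u)\ne0$ and $|v_\tau(t)-\ell(u)/\delta(u)|<\eta$. So at most $d$ parameters fail a given test at a given point. If $t$ does not fail $\tau$ at $x$, then \eqref{eq:lambda} gives
\begin{equation}\label{eq:safe}
K\bigl|\lambda^{\xi_G(t)}_{\delta,\ell}(u)\bigr|=K\,|\delta'(\xi_G(t))|\cdot|\ell(u)-v_\tau(t)\delta(u)|\ge|\delta(u)|.
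\end{equation}

\emph{Step 2: A network below $f$ for each parameter.}
Fix $t\in\cT$, and let $G^\pm$ be the enclosures of $G$ for $\xi_G(t)$ and $K$. Replace every gate $G$ in \eqref{eq:network} by $G^-$. Denote the resulting function by $\tilde f$ and the new gate inputs by $\tilde u_G$, and put
\[
\varepsilon_G(x)\define G^+(\tilde u_G(x))-G^-(\tilde u_G(x))\ge0 .
\]
Carry out the replacement one layer at a time, starting with the first. When the layer of $G$ is replaced, the input of $G$ is already $\tilde u_G(x)$. By (i), its output changes by at most $\varepsilon_G(x)$. The later layers form a CPWL map, which is Lipschitz. Hence there is a $\Lambda\in\N$ with $|f-\tilde f|\le\Lambda\sum_G\varepsilon_G$ on $\R^n$, and so
\[
f^{(t)}\define\tilde f-\Lambda\sum_G\varepsilon_G\ \le\ f .
\]
The networks $G^-$ and $G^+$ run in parallel, and the partial sums of the $\varepsilon_G$ can be carried along. Thus $f^{(t)}$ has a network with weights in $R$, $kL$ hidden layers, and $\bigO(\sum_GS_G)$ neurons.

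Suppose that $t$ fails no test at $x$. By \eqref{eq:safe}, (i), and (ii), we have $G^-(u_G(x))=G(u_G(x))=G^+(u_G(x))$ for every gate. Induction over the layers gives $\tilde u_G(x)=u_G(x)$ and $\varepsilon_G(x)=0$ for all $G$. Therefore $f^{(t)}(x)=f(x)$.

\emph{Step 3: Choosing $n+1$ parameters.}
Call a tuple $(t_0,\dots,t_n)\in\cT^{n+1}$ \emph{bad} if there is a point $x$ at which every $t_i$ fails some test. To count the bad tuples, fix a cell and tests $\tau_0,\dots,\tau_n$. There are $Cq^{n+1}$ such choices.

Condition \eqref{eq:fail} says that the two numbers
\[
\ell(u_G(x))-(v_\tau(t)\pm\eta)\,\delta(u_G(x))
\]
have a negative product. On the cell, both are affine functions of $x$. As $\tau$ runs through $\tau_0,\dots,\tau_n$ and $t$ runs through $\cT$, we obtain $2(n+1)T$ affine functions. By Lemma~\ref{lem:signs}, they take at most $(4(n+1)T+1)^n$ sign vectors on the cell. The sign vector at $x$ determines, for each $i$, which parameters fail $\tau_i$ at $x$, and there are at most $d$ of them. So each sign vector accounts for at most $d^{n+1}$ tuples.

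The number of bad tuples is thus at most the left-hand side of \eqref{eq:T}, and some tuple $(t_0,\dots,t_n)$ is not bad. Put $f_i\define f^{(t_i)}$. By Step~2, all $f_i$ are at most $f$, and at every point one of them equals $f$.
\end{proof}

\begin{rem}\label{rem:random}
At any fixed $x$, at most $qd$ of the $T$ parameters fail a test. So a random network $f^{(t)}$ returns the exact value $f(x)$ with probability at least $1-qd/T$, for every $x$. In particular, Theorem~\ref{thm:known}(b) has no analogue for randomized networks: two hidden layers and integer weights suffice for $F_n$.
\end{rem}

\begin{rem}
For a polyhedral network of size $s$ with rational weights, the new weights have polynomial bit length. Indeed, $C\le2^s$, $q\le s^2$, and $d\le s$, so $T$ and the elements of $\cT$ can be chosen with polynomially many bits. The same then holds for the numbers $v_\tau(t)$, $\eta$, and $K$. The constant $\Lambda$ is bounded by a product of $\bigO(L)$ numbers of polynomial bit length.
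\end{rem}

\subsection{One Pooling Layer That Costs Two ReLU Layers}\label{sec:lifting}

We turn to the lower bound. Fix $m\in\N$ and put $M\define2(m+1)$. For $j\in[M]$ and $z=(a,b)\in\R^2$, let $\alpha_j(z)\define b-(j-1)a$ and $\beta_j(z)\define(j+1)a-b$. Define
\begin{equation}\label{eq:hat}
h_j\define\sigma(\min\{\alpha_j,\beta_j\})=\max\{0,\alpha_j\}+\max\{0,\beta_j\}-\max\{0,\alpha_j,\beta_j\}
\end{equation}
and
\[
\gamma\colon\R^2\to\R^m,\qquad \gamma(z)\define\sum_{j=1}^M h_j(z)\cdot(j^2,j^3,\dots,j^{m+1}).
\]
The map $\gamma$ is positively homogeneous. For $i\in[M]$, we have $h_j(1,i)=\sigma(1-|i-j|)=\ind[i=j]$. We also have $h_j(-1,-i)=0$, because $\alpha_j+\beta_j=-2$ at that point. Hence
\begin{equation}\label{eq:gamma}
\gamma(1,i)=(i^2,\dots,i^{m+1})\qquad\text{and}\qquad\gamma(-1,-i)=0 .
\end{equation}
Let $Z\define\{\pm(1,i)\colon i\in[M]\}$.

\begin{lem}\label{lem:code}
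Let $w\in\R^m\setminus\{0\}$ and $c\in\R^2$, and let $E\colon\R^2\to\R$ be an even function. Then $c^\top z+E(z)-w^\top\gamma(z)\ne0$ for at least a quarter of all $z\in Z$.
\end{lem}

\begin{proof}
Suppose that the expression vanishes at both $(1,i)$ and $-(1,i)$. Subtracting the two equations and using \eqref{eq:gamma} gives
\[
w_1i^2+\dots+w_mi^{m+1}=2c_1+2c_2i .
\]
This is a non-trivial polynomial equation in $i$ of degree at most $m+1$, so it holds for at most $m+1$ values of $i$. At least $m+1$ of the $M$ antipodal pairs thus contain a point where the expression is non-zero, and $|Z|=4(m+1)$.
\end{proof}

For $f\colon\R^m\to\R$ and $r\in\N$, define the \emph{lift} $f^{\uparrow}\colon\R^{m+4r}\to\R$ by
\[
f^{\uparrow}(y,z_1,\dots,z_{2r})\define f\Bigl(y+\sum_{j=1}^{2r}\gamma(z_j)\Bigr),\qquad y\in\R^m,\quad z_1,\dots,z_{2r}\in\R^2 .
\]
By \eqref{eq:hat}, the argument of $f$ is computed by one max-pooling layer of size $\bigO(rm)$ with integer weights.

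\begin{prop}\label{prop:lift}
Suppose that a ReLU network with $k$ hidden layers, $S<(4/3)^r$ neurons, and weights in $R$ agrees with $f^\uparrow$ near $0$. Then some ReLU network with $\max\{k-2,0\}$ hidden layers, at most $S$ neurons, and weights in $R$ agrees with $f$ near $0$.
\end{prop}

\begin{proof}
Let $U$ be an open neighborhood of $0$ on which the network equals $f^\uparrow$. We move a point $x=(y,z_1,\dots,z_{2r})$, starting at $0$, in $2r$ steps. In step $j$ we choose $z\in Z$ and $\varepsilon>0$, change $z_j$ from $0$ to $\varepsilon z$, and subtract $\varepsilon\gamma(z)$ from $y$. Since $\gamma$ is positively homogeneous, every step preserves the equation
\begin{equation}\label{eq:fiber}
y+\sum_j\gamma(z_j)=0 .
\end{equation}
We always take $\varepsilon$ so small that $x$ stays in $U$, that every non-zero pre-activation keeps its sign, and that the local formula below applies. If the network lacks the layer treated in a phase, the directions of that phase are arbitrary.

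\emph{Phase 1: Steps $1,\dots,r$.}
Call a neuron in the first layer \emph{critical} if its pre-activation vanishes at $x$ and has a non-zero gradient $w$ with respect to $y$. A neuron that is not critical never becomes critical. In step $j$, the pre-activation of a critical neuron becomes
\[
\varepsilon\bigl(c^\top z-w^\top\gamma(z)\bigr),
\]
where $c$ is its gradient with respect to $z_j$. By Lemma~\ref{lem:code} and averaging, some $z\in Z$ makes this non-zero for at least a quarter of the critical neurons. We choose such a $z$. Since $(3/4)^rS<1$, no neuron of the first layer is critical after $r$ steps.

\emph{Phase 2: Steps $r+1,\dots,2r$.}
From now on, every pre-activation in the first layer that depends on $y$ has a fixed non-zero sign at $x$. Let $g=g_0+\sum_i\mu_i\sigma(a_i)$ be a pre-activation in the second layer, where $g_0$ is the bias and the $a_i$ are the pre-activations in the first layer. If $a_i(x)\ne0$, then $\sigma(a_i)$ is affine near $x$. If $a_i(x)=0$, then $a_i$ does not depend on $y$, and
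\[
\sigma(a_i(x+h))=\tfrac12a_i'(h)+\tfrac12|a_i'(h)| .
\]
Therefore, for small $\varepsilon$, step $j$ changes $g$ by
\[
\varepsilon\bigl(c^\top z+E(z)-w^\top\gamma(z)\bigr),\qquad\text{where } w\define\sum_{i\colon a_i(x)>0}\mu_i\nabla_ya_i .
\]
Here $c\in\R^2$, and $E$ is a linear combination of absolute values of linear forms, hence even. The objects $c$ and $E$ depend on the step but not on the choice of $z$. The vector $w$ is the same throughout the phase, since only neurons with a fixed sign contribute to it.

Call the neuron \emph{critical} if $g(x)=0$ and $w\ne0$. As before, no neuron becomes critical, and Lemma~\ref{lem:code} provides a step that removes at least a quarter of the critical neurons. After $r$ steps none is left.

\emph{Removing two layers.}
Let $x$ be the final point, and consider the inputs $x+(h,0,\dots,0)$ for small $h\in\R^m$. By \eqref{eq:fiber}, the network returns $f(h)$. Every pre-activation in the first layer is non-zero at $h=0$ or independent of $h$, so the outputs of that layer are $R$-affine in $h$. The pre-activations in the second layer are then $R$-affine in $h$, with the gradients $w$ from Phase~2. Each of them is also non-zero at $h=0$ or independent of $h$, so the outputs of the second layer are $R$-affine in $h$ as well. Composing this affine map with the rest of the network proves the claim.
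\end{proof}

\subsection{Proofs of Main Results}\label{sec:mainproofs}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
Let $s_G$ be the size of the gate $G$, so that $\sum_Gs_G^2\le s^2$. Propositions~\ref{prop:polyhedral} and~\ref{prop:compose}, with $k=2$, give the functions $f_0,\dots,f_n$. A binary tree based on $\max\{a,b\}=b+\sigma(a-b)$ computes their maximum with integer weights, $\ceil{\log_2(n+1)}$ further hidden layers, and $\bigO(n)$ further neurons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Put $r\define\floor{n/(8L)}\ge1$ and $m\define n-4r(L-1)$, so that $m\ge n/2\ge4$. Let $f$ arise from $F_m$ by lifting $L-1$ times. Each lift uses the parameter $r$ and the map $\gamma$ for the current number of variables, and it adds $4r$ variables. So $f$ has $n$ variables. Each lift adds one pooling layer of size $\bigO(rn)$, and $F_m$ is one gate of size $\bigO(n^2)$. Hence $f$ has a max-pooling network with integer weights, $L$ layers, and size $\bigO(n^2)$.

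Take a ReLU network for $f$ with $k$ hidden layers, fewer than $(4/3)^r$ neurons, and weights in $R$. Apply Proposition~\ref{prop:lift} $L-1$ times, and then apply Lemma~\ref{lem:local}. We obtain a network for $F_m$ with weights in $R$ and $\max\{k-2(L-1),0\}$ hidden layers. Theorem~\ref{thm:known}(a) gives $k-2(L-1)\ge2$, which is (a). For $R=\Z[1/N]$, Theorem~\ref{thm:known}(b) and the inequality $p(m+1)\ge n+1$ give
\[
k-2(L-1)\ge\ceil{\log_p(m+1)}\ge\ceil{\log_p(n+1)}-1,
\]
which is (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consequences}]
Part (a) is the case of a single gate in Theorem~\ref{thm:main1}.

For (b), we compute the final maximum by a different tree. If $\frac12\in R$, fix an integer $j\ge1/\varepsilon$ and use a tree of arity $3^j$ whose nodes are the networks of Theorem~\ref{thm:known}(c). It has $(j+1)\ceil{\log_3(n+1)/j}$ hidden layers and $\bigO_\varepsilon(n)$ neurons. If $R=\R$, use a tree of arity $\Theta(\log n/\log\log n)$ whose nodes are the networks of Theorem~\ref{thm:known}(d). Each node has polynomial size, and there are $\bigO(\log n/\log\log n)$ levels.

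For (c), we use the depth reduction of \citet{vsbr}, in the form for commutative semirings given by \citet{ajmv}. It turns circuits of polynomial size and formal degree into equivalent circuits of polynomial size and depth $\bigO(\log n)$, in which the addition of the semiring has unbounded fan-in. In the $(\max,+)$ semiring, such a circuit is a max-pooling network with integer weights and $\bigO(\log n)$ layers, whose constants are biases. Now apply Theorem~\ref{thm:main1}. The $(\min,+)$ case follows by changing signs.

For (d), start with the matrix $D$ of arc lengths, with zeros on the diagonal. Then $\ceil{\log_2v}$ rounds of $D_{ab}\leftarrow\min_i(D_{ai}+D_{ib})$ compute all distances, and Theorem~\ref{thm:main1} gives depth $\bigO(\log v)$. Conversely, fix two vertices $a$ and $b$. For every other vertex $i$, give the arc $(a,i)$ length $1-x_i$ and the arc $(i,b)$ length $1$. Give all remaining arcs length $10$. For $x$ near $0$, the distance from $a$ to $b$ is $2-\max_ix_i$. Setting one $x_i$ to zero, we obtain the lower bound $\ceil{\log_p(v-2)}$ from Lemma~\ref{lem:local} and Theorem~\ref{thm:known}(b).
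\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main3}]
Apply Proposition~\ref{prop:compose} to the single gate $\widehat F$, with the enclosures from Proposition~\ref{prop:lovasz}, and append a binary tree.
\end{proof}

The $j$-th largest of $x_1,\dots,x_n$ is the Lov\'asz extension of $\ind[\sum_ix_i\ge j]$. On the Boolean cube, this function equals $\sigma(\sum_ix_i-j+1)-\sigma(\sum_ix_i-j)$. The statement on sorting in the introduction is thus the case $k=1$.

\section{Conclusions}\label{sec:conclusions}

With integer weights and polynomial size, replacing $L$ layers of max-pooling takes $2L+\log_2n+\bigO(1)$ ReLU layers in the worst case, for all $L=o(n/\log n)$. With binary or decimal fractions it takes $2L+(1+o(1))\log_3n$ layers. The two terms have different causes. The factor two is geometric: it arises already for windows with three entries, and no choice of weights removes it. The logarithm is the arithmetic obstruction of \citet{hhl} and \citet{ahm}. It does not accumulate over the layers, because one gate at the output can absorb all of it.

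Two gaps remain. If $6$ divides $N$, we determine the additive term for $N$-ary fractions only up to a factor that depends on $N$. For real weights, we only show that it lies between $0$ and $\bigO(\log n/\log\log n)$. By Theorem~\ref{thm:main1}, any shallower polynomial-size network for the single function $F_n$ improves the additive term for all polyhedral networks. In particular, depth $2L+\bigO(1)$ is attainable with real weights and polynomial size if and only if the following question has a positive answer.

\begin{question}
Is $F_n$ represented by ReLU networks with real weights, constant depth, and size polynomial in $n$?
\end{question}

\appendix
\section{Appendix}

\subsection{Deferred Proofs}

\subsubsection{Proof of Lemma~\ref{lem:ray}}\label{app:ray}

For large $\rho$, the sign of each $\ell(u+\rho\xi)$ is that of $\ell'(\xi)$, whatever $u$ is. So every ray $\{u+\rho\xi\colon\rho\ge0\}$ ends in the interior of the same piece $P_\infty$. Put $g_\infty\define g_{P_\infty}$.

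Consider the hyperplanes $\{\ell=0\}$, for all pieces $P$ and all $\ell\in\cL_P$. Let $u$ lie on none of them, and suppose that its ray contains no point that lies on two distinct ones. These conditions exclude only a subset of a finite union of proper affine subspaces.

Let $P_0,\dots,P_J=P_\infty$ be the pieces that the ray visits, in order. The ray passes from $P_{j-1}$ to $P_j$ at a point that lies on exactly one of the hyperplanes. Near that point, the two pieces are the two half-spaces bounded by this hyperplane. So $P_{j-1}\cap P_j$ has dimension $d-1$, and $\xi$ points from $P_{j-1}$ into $P_j$. Conversely, if the ray meets a wall $P\cap Q$, then the same local description shows that it passes from $P$ to $Q$ there. Hence
\[
G(u)=g_{P_0}(u)=g_\infty(u)+\sum_{j=1}^J(g_{P_{j-1}}-g_{P_j})(u)=g_\infty(u)+\sum_{W\text{ met by the ray}}e_W\,\delta_W(u).
\]
Since $\delta_W'(\xi)<0$, the ray meets the hyperplane $\{\delta_W=0\}$ if and only if $\delta_W(u)\ge0$. By the observation after \eqref{eq:lambda}, the meeting point lies in $W$ if and only if $\lambda^\xi_{\delta_W,\ell}(u)\le0$ for all $\ell\in\cL_W$. This gives \eqref{eq:ray}. \qed

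\subsubsection{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:signs}}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By homogeneity, $f(x)$ is the one-sided derivative of the network at $0$ in the direction $x$. By the chain rule, this derivative is computed by the same network with two changes. All biases are dropped, and each neuron becomes the identity, zero, or $\sigma$, according to whether its pre-activation at $0$ is positive, negative, or zero. Writing each identity as $\sigma(t)-\sigma(-t)$ gives the required network.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $B(H,n)$ be the largest possible number of sign vectors, so that $B(0,n)=B(H,0)=1$. The points with a given sign vector form a convex set. A further constant function splits none of these sets. A further non-constant affine function splits such a set into at most three parts, and only if the set meets its zero hyperplane. By induction,
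\[
B(H,n)\le B(H-1,n)+2B(H-1,n-1)\le(2H-1)^{n-1}(2H+1)\le(2H+1)^n. \qedhere
\]
\end{proof}

\end{document}
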